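# Multistage Group Testing: When Every Stage Helps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group testing finds $K$ defective items among $N$ by testing pools. The tests are often run in stages, each designed using the outcomes of the earlier ones. We ask how many stages are needed to do as well as fully adaptive testing. Throughout, $K\ge2$ is fixed, $N\to\infty$, the error probability vanishes, and an outcome depends only on the number of defectives in the pool.

We prove a dichotomy for a class of models that includes every deterministic model and the dilution model with parameter at most $1/2$. Either two stages are optimal, or each additional stage strictly increases the capacity. A single-letter criterion decides which. In the second case no bounded number of stages is optimal, and this remains true under any sufficiently small perturbation of the model. For two defectives and tests that report the count, we find the capacity with $r$ stages exactly. It falls short of the adaptive capacity by $(\gamma_0+o(1))/r^2$, where $\gamma_0\approx1.37$.

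## I. Introduction

In *group testing*, items are pooled so that a few defective ones can be found with few tests. The classical test reports whether a pool contains a defective. Other tests count the defectives, quantise the count, or miss each defective with some probability. In all of these models *only defects matter*: the law of the outcome is determined by the number of defectives in the pool.

A tester may have more or less freedom to react to outcomes:

- In **nonadaptive** testing, no pool depends on any outcome.
- In **multistage** testing, pools are chosen in batches, using the outcomes of earlier batches.
- In **adaptive** testing, each batch is a single test.

Aldridge [1] compared adaptive testing with channel coding with feedback. He asked whether adaptive and nonadaptive testing need the same number of tests, and he raised the intermediate problem in which $S$ pools are chosen at a time. For classical tests, very few stages are known to reach or approach the adaptive performance [2], [3], [4].

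We show that many other models behave differently. Theorem 1 concerns *sharp* models, which include all deterministic ones. If independently pooled defectives can attain the Shannon capacity of the test, then two stages suffice. Otherwise, for every $r$, going from $r$ to $r+1$ stages saves a positive fraction of the tests. This second case includes counting tests, "zero, one or more" tests, and dilution with parameter $0<u\le1/2$, each for every fixed $K\ge2$.

Theorem 2 shows that in the second case, and for all nearby models, batches of $S$ pools achieve the adaptive capacity if and only if $S=o(\log N)$. Theorem 3 gives the exact capacity, for each number of stages, of counting tests with two defectives.

No computable formula is known in general for the capacities compared in Theorem 1. Our proof therefore takes an arbitrary near-optimal strategy and improves it. We add a few randomly chosen items to the pools of its last stage. If this changes a fraction $\varepsilon$ of the outcomes, it costs $O(\varepsilon)$ bits per test, but one further stage then gains order $\varepsilon\log(1/\varepsilon)$.

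Section II gives notation, earlier work and three lemmas. Section III contains the main theorems, Section IV treats two defectives, and Section V concludes. The central entropy estimate is proved in the Appendix.

## II. The information theoretic approach to multistage group testing

Fix $K\ge2$. The defective set is a uniformly random $K$-subset of $N$ items. A pool with $k$ defectives gives outcome $y$ with probability $W(y\mid k)$, with independent noise in different tests. There are $m<\infty$ possible outcomes, and the rows of $W$ are not all equal. Logarithms are binary, and $h$ is the binary entropy.

An *$r$-stage design* has $r$ batches, whose sizes are fixed in advance and may be zero. A design with $T$ tests has rate $\log\binom NK/T$. Let $C_r$ be the supremum of the lower limits of the rate, as $N\to\infty$, over $r$-stage designs whose error probability tends to zero. Define $C_{\rm A}$ in the same way for adaptive designs.

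Write $J(\nu)$ for the mutual information across $W$ when the count has law $\nu$. Put
$$C^*=\max_\nu J(\nu),\qquad C_{\rm ind}=\max_{p_1,\dots,p_K}J\big(\mathrm{Bern}(p_1)*\dots*\mathrm{Bern}(p_K)\big).$$
The nonadaptive capacity is $C_1=\max_pJ(\mathrm{Bin}(K,p))$, by work of Malyutov and coauthors [5]; see also Atia and Saligrama [6]. Thus $0<C_1\le C_{\rm ind}\le C^*$. Also $C_{\rm A}\le C^*$.

The lower bound in [1, Theorem 2] would imply that $C_{\rm A}=C_1$ for every model. Its proof treats the inclusion indicators of the defectives as IID, which need not be true of an adaptive design. The conclusion holds for the classical noise-free and addition models, where $C_1=C^*$. Theorem 1 shows that it fails for dilution.

The reason is that the defectives act as $K$ separate transmitters on a multiple-access channel, where feedback can increase capacity. Gaarder and Wolf [7] discovered this for the two-user adder channel. Cover and Leung [8] gave a general scheme, and Willems [9] proved it optimal for a class containing the adder. In general only multi-letter formulas are available [10]. Florin, Ho and Jiang [11] solved the zero-error adaptive problem for two defectives and counting tests.

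Intermittent and switched feedback have also been studied [12], [13], but those models limit which outputs are fed back, rather than the number of rounds. We know of no earlier strict hierarchy in the number of feedback rounds. The nearest analogue is in two-party computation, where the $r$-round information cost of AND converges at speed $\Theta(1/r^2)$ [14].

We shall work with protocols, a symmetric version of the code trees of [10]. A *protocol* has $n$ tests divided into stages, a distribution on a finite set of *labels*, and a pooling rule. The rule says whether a label enters a test, given the outcomes of earlier stages. The defectives carry IID labels $\mathbf M=(M_1,\dots,M_K)$ and produce outcomes $\mathbf Y$. Put
$$f_j=I(\mathbf M:\mathbf Y\mid M_1,\dots,M_j),\qquad F=f_0,\qquad B=\frac K{K-1}f_1 .$$
The differences $f_{j-1}-f_j=I(M_j:\mathbf Y,M_1,\dots,M_{j-1})$ are nondecreasing, by symmetry. So $f_j$ is concave in $j$. Since $f_K=0$,
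$$B\ge F,\qquad f_j\ge\frac{K-j}K\,B\quad(j\ge1).\tag{1}$$

**Lemma 1.** *$C_r$ is the supremum of $F/n$ over $r$-stage protocols, and $C_{\rm A}=\lim_rC_r$.*

*Proof.* A design is a protocol whose label is a uniformly random item. The $K$ labels are distinct with probability $1-o(1)$. If the error probability vanishes, Fano's inequality gives $F\ge(1-o(1))K\log N$. This proves the upper bounds on $C_r$ and $C_{\rm A}$.

Conversely, give each item $L$ independent labels and run $L$ copies of a protocol in parallel. We use the usual information density decoder, as in [15]. Fix $\eta>0$. *List* a $K$-set $\mathcal S$ if, for every $\mathcal L\subsetneq\mathcal S$,
$$\log\frac{P(\text{outcomes}\mid\text{labels of }\mathcal S)}{P(\text{outcomes}\mid\text{labels of }\mathcal L)}\ge L(f_{|\mathcal L|}-\eta).$$
Here the named items are treated as defective, and any remaining defective labels are averaged out.

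The true set is listed with probability tending to one, by the law of large numbers. A false set meeting it in $j$ items is listed with probability at most $2^{-L(f_j-\eta)}$. This is Markov's inequality, with $\mathcal L$ the intersection. The expected number of such listed sets is therefore at most
$$2^KN^{K-j}2^{-L(f_j-\eta)}.\tag{2}$$
By (1), this vanishes for all $j<K$ when $\log N\le L(F/K-2\eta)$. Averaging gives a deterministic design. ∎

At the higher rate $B$ the list is long, but the true set is disjoint from its rivals. The tester can then make the members of each listed set act together. This is the idea behind [7] and [8], and we need it in the following form.

A *helper* is like a protocol, except that its labels $\hat M_1,\dots,\hat M_K$ need only be conditionally independent given some finite random variable $V$. Their conditional laws may differ.

**Lemma 2.** *Take an $r$-stage protocol with parameters $n,F,B$. Take an $\hat r$-stage helper with $\hat n$ tests and outcomes $\hat{\mathbf Y}$. Put $\hat F=I(\hat{\mathbf M}:\hat{\mathbf Y})$ and $\sigma=I(V:\hat{\mathbf Y})$, and suppose $\sigma>0$. Then, for every $C\ge C_{r+\hat r}$,*
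$$F+\frac{\hat F-C\hat n}{\sigma}\,(B-F)\le Cn.\tag{3}$$

*Proof.* We may assume $B>0$. Use the construction above with $N=\lfloor2^{L(B/K-2\eta)}\rfloor$. By (1) and (2), with probability $1-o(1)$ the true set is listed, it meets no other listed set, and at most $2^{L(B-F)}$ false sets are listed. Fix labels for which this holds with probability $1-o(1)$. Discard all listed sets that meet another.

Let $\hat L=\lceil L(B-F+\eta)/\sigma\rceil$. The channel coding theorem gives a code of length $\hat L$ for the channel from $V$ to $\hat{\mathbf Y}$, with at least $2^{L(B-F)}+1$ words and vanishing maximal error. Its words can be taken to have a common type tending to the law of $V$. Assign distinct words to the surviving sets.

Now run $\hat L$ copies of the helper. In copy $l$, the $i$th member of a set with word $\mathbf v$ draws its label from the law of $\hat M_i$ given $V=v_l$. Other items are left out.

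The whole procedure is an $(r+\hat r)$-stage protocol. Its label is a uniform item together with private randomness for the draws. The outcomes identify the set of items with vanishing error, so they carry $K\log N-o(L)$ bits about the items. Given the items and the first $r$ stages, they carry at least a further
$$\hat L\,I(\hat{\mathbf M}:\hat{\mathbf Y}\mid V)-o(L)=\hat L(\hat F-\sigma)-o(L)$$
bits about the private randomness. By Lemma 1,
$$K\log N+\hat L(\hat F-\sigma)-o(L)\le C(Ln+\hat L\hat n).$$
Divide by $L$, let $L\to\infty$, and then let $\eta\to0$. ∎

The simplest helper is a single test. Let $V$ be a count that attains $C^*$, and pool the first $V$ defectives. Then $\hat F=\sigma=C^*$, so every $r$-stage protocol satisfies
$$F+\Big(1-\frac{C_{r+1}}{C^*}\Big)(B-F)\le C_{r+1}\,n.\tag{4}$$

Next, write $n_j$ for the size of stage $j$ and $\mathbf Y_j$ for its outcomes. Let $Z_j$ record the outcomes, and the inclusion indicators of all $K$ defectives, in stages $1,\dots,j$. *The labels are independent given $Z_j$*, because this conditioning only restricts each label to be consistent with its own indicators. Since $Z_{j-1}$ adds at most $K$ bits per test to the earlier outcomes,
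$$I(\mathbf M:\mathbf Y_j\mid\mathbf Y_{<j})\le K\sum_{i<j}n_i+n_jC_{\rm ind}.\tag{5}$$

**Lemma 3.** *We have $C_2\ge C_{\rm ind}$. If $C_{\rm ind}<C^*$, then $C_r<C^*$ for every $r$, and $C_1<C_2$.*

*Proof.* Let $p_1,\dots,p_K$ attain $C_{\rm ind}$. Let a label consist of a uniform colour from a large palette and $K$ independent strings, the $i$th being IID $\mathrm{Bern}(p_i)$. The first stage is a nonadaptive design that finds the defectives' colours with small error. In the second stage, a label with the $i$th colour found is pooled according to its $i$th string. Letting the strings and then the palette grow gives $C_2\ge C_{\rm ind}$.

Suppose $C_{\rm ind}<C^*$. Take $r$-stage protocols with $F/n\to C_r$ and with every $n_j/n$ convergent. By (5), the first stage with a positive limit yields at most $C_{\rm ind}+o(1)$ bits per test. No stage yields more than $C^*$ bits per test. Hence $C_r<C^*$.

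Finally, take the one-test protocol with Bernoulli labels and $F=C_1$. By (4), it suffices to show that $B>F$. Equality would give $H(\mathbf M\mid Y)=\sum_iH(M_i\mid Y)$, so the labels would be independent given $Y$. By symmetry,
$$0=\operatorname{Cov}(M_1,M_2)=\operatorname{Var}\mathbb E[M_1\mid Y].$$
Then $F=K\,I(M_1:Y)=0$, a contradiction. ∎

## III. Multistage group testing

Call a count $k$ *exposed* if there are a neighbour $k'=k\pm1$ with $0<k'<K$ and an outcome $y$ such that $W(y\mid k)=0<W(y\mid k')$. Call the model *sharp* if at least one of the following holds:

- it is **deterministic**, meaning that $Y=\phi(k)$ for some function $\phi$;
- $J(\nu)<C_{\rm ind}$ for every law $\nu$ supported on the unexposed counts.

**Theorem 1.** *Consider a sharp model with fixed $K\ge2$. If $C_{\rm ind}=C^*$, then $C_2=C_{\rm A}=C^*$. Otherwise*
$$C_1<C_2<C_3<\cdots,$$
*and in particular $C_r<C_{\rm A}$ for every $r$.*

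Each of the following models falls under the second case, for every $K\ge2$.

- **Counting model**, $Y=k$. Attaining $C^*$ requires a uniform count. This is not a sum of independent Bernoulli variables, because $1+z+\dots+z^K$ has nonreal roots.
- **Ternary model**, $Y=\min(k,2)$. An independent sum with $\nu(0)>0$ has $\nu(1)/\nu(0)=\sum_ip_i/(1-p_i)\ge\ln(1/\nu(0))$. This rules out $\nu(0)=\nu(1)=1/3$.
- **Dilution model** [6], where a test is negative with probability $u^k$, for $0<u\le1/2$. The count $0$ is exposed. All other counts have negative probability in $(0,1/2]$, so they carry less than $\log(5/4)$, the capacity of the Z-channel with crossover $1/2$. The counts $0$ and $1$ already give $C_{\rm ind}\ge\log(5/4)$, so the model is sharp. By strict convexity of relative entropy, a law attaining $C^*$ has support $\{0,K\}$. No independent sum has this support.

Part of the conclusion survives when every outcome is possible at every count.

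**Theorem 2.** *Let $W$ be sharp with $C_{\rm ind}<C^*$. Every model sufficiently close to $W$, with the same $K$ and outcome alphabet, has $C_r<C_{\rm A}$ for all $r$. For any such model, designs that choose $S=S(N)$ pools at a time have capacity $C_{\rm A}$ if and only if $S=o(\log N)$.*

Both theorems rest on the next lemma, which is proved in the Appendix. Write $\ell\ge1$ for the size of a protocol's last stage. Its *final count law* is the law of the count in a uniformly chosen test of that stage.

**Lemma 4.** *Let $W$ be sharp and let $0<\theta\le1$. Take a sequence of protocols, with any numbers of stages, run on models converging to $W$. Suppose their final count laws converge to a law $\nu$ that satisfies $J(\nu)\ge C_{\rm ind}$ for $W$. Then there is $\gamma>0$ such that all but finitely many of the protocols can be modified, keeping their stage sizes, to have parameters $F',B'$ with*
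$$F'+\theta(B'-F')\ge F+\gamma\ell .$$

*Proof of Theorem 1.* Lemma 3 gives the first case. In the second case it gives $C_1<C_2$ and $C_r<C^*$. We continue by induction. Suppose for a contradiction that $r\ge2$ and $C_{r-1}<C_r=C_{r+1}$.

Take $r$-stage protocols with $F/n\to C_r$. Passing to a subsequence, assume that $\ell/n\to\alpha$ and that the final count laws tend to $\nu$. The first $r-1$ stages form a protocol, and $J$ is concave. Therefore
$$C_r\le(1-\alpha)C_{r-1}+\alpha J(\nu).\tag{6}$$
It follows that $\alpha>0$ and $J(\nu)\ge C_r\ge C_{\rm ind}$.

Apply Lemma 4 with $\theta=1-C_{r+1}/C^*>0$. The modified protocols have $r$ stages and satisfy
$$F'+\theta(B'-F')\ge(C_{r+1}+\gamma\alpha-o(1))\,n.$$
This contradicts (4). ∎

*Proof of Theorem 2.* Suppose that $W_s\to W$ and that each $W_s$ has a least $r=r_s$ with $C_r=C_{\rm A}$. The coefficient in (4) might tend to zero with $s$, so we first find a better helper.

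As a function of the model, $C_{\rm ind}$ is continuous. By Lemma 1, $C_3$ is lower semicontinuous. Since $C_3>C_{\rm ind}$ at $W$, there is $\beta>0$ with $C_{\rm A}\ge C_{\rm ind}+\beta$ at $W_s$ for all large $s$. In particular $r_s\ge2$.

Fix such an $s$. Take $r$-stage protocols with $F/n\to C_{\rm A}$, whose stage fractions and final count laws converge. Let $j$ be the first stage whose fraction has a positive limit, say $\alpha$. By (5), stages $1,\dots,j$ carry at most $(\alpha C_{\rm ind}+o(1))n$ bits, so $j<r$.

The remaining stages form a helper, with $V=Z_j$ and $\hat M_i=(M_i,\mathbf Y_{\le j})$. Append one independent copy of the one-test helper, to ensure that $\sigma>0$. Then
$$\hat F-C_{\rm A}\hat n\ge(\alpha\beta-o(1))n,\qquad\sigma\le(\alpha+o(1))(K+\log m)\,n .$$
By Lemma 2, every protocol on $W_s$ therefore satisfies
$$F+\theta(B-F)\le C_{\rm A}n,\qquad\theta=\frac\beta{K+\log m}.\tag{7}$$
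This $\theta$ lies in $(0,1]$ and does not depend on $s$.

Since $C_{r-1}<C_r$, inequality (6) shows that the last stage has a positive limiting fraction, and that its limiting count law has $J\ge C_{\rm A}>C_{\rm ind}$. So for each $s$ we can pick one protocol with $F\ge C_{\rm A}n-\ell/s$ whose final count law has $J\ge C_{\rm ind}$, all evaluated at $W_s$. Along a subsequence these laws converge. Lemma 4 then contradicts (7). This proves the first assertion.

Now suppose $S=o(\log N)$. The designs in Lemma 1 have a fixed number of stages. Padding each stage to a multiple of $S$ wastes $o(\log N)$ tests, so every rate below $C_{\rm A}$ is achieved.

Suppose instead that $S\ge c\log N$ for some $c>0$ and infinitely many $N$. For those $N$, any design of rate at least $C_{\rm A}/2$ has at most some fixed number $r$ of stages. The converse in Lemma 1 bounds its rate by $C_r+o(1)$, and $C_r<C_{\rm A}$. ∎

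## IV. Counting tests with two defectives

Now let $K=2$ and $Y=k$. Define
$$a(\rho)=2h\Big(\frac{1-\sqrt\rho}2\Big),\qquad b(\rho)=a(\rho)-\frac{1-\rho}2,\qquad c(\rho)=h\Big(\frac{1-\rho}2\Big)+\frac{1+\rho}2 .$$
To interpret these, let $U$ be a fair bit and let $X_i=U\oplus E_i$, with independent $E_i\sim\mathrm{Bern}((1-\sqrt\rho)/2)$. For $Y=X_1+X_2$ we have $a=H(X_1,X_2\mid U)$, $b=H(Y\mid U)$ and $c=H(Y)$.

The expansion $a(\rho)=2-\sum_{i\ge1}\rho^i/(i(2i-1)\ln2)$ shows that $a$ and $b$ are concave and decreasing on $[0,1]$. The function $c$ is strictly concave on $[-1,1]$, with its maximum at $1/3$.

Let $\rho_*\approx0.2753$ be the unique solution of $a=c$ in $(0,1/3)$. Choose $\lambda\in(0,1)$ with $\lambda a'(\rho_*)+(1-\lambda)c'(\rho_*)=0$, and put
$$\Lambda=c(\rho_*)-\lambda a-(1-\lambda)c,\qquad\kappa=\frac{\Lambda''(\rho_*)}{2\,(a'(\rho_*)-c'(\rho_*))^2}.$$
The function $\Lambda$ is strictly convex, with minimum value $0$ at $\rho_*$.

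**Theorem 3.** *For the counting model with $K=2$,*
$$C_r=\max\ \min_{1\le j\le r}\Big\{\sum_{i<j}\alpha_ia(\rho_i)+\alpha_jb(\rho_j)+\sum_{i>j}\alpha_ic(\rho_i)\Big\}.\tag{8}$$
*The maximum is over stage fractions $\alpha_i\ge0$ summing to $1$ and over $\rho_i\in[0,1/3]$. As $r\to\infty$,*
$$C_{\rm A}-C_r=\frac{\gamma_0+o(1)}{r^2},\qquad\gamma_0=\pi^2\kappa(1-\rho_*)^2\approx1.37 .$$
*If the $r$ stages must have equal sizes, the gap is instead $\Theta(1/r)$.*

The endpoints $C_1=3/2$ and $C_{\rm A}=c(\rho_*)\approx1.582$ are known, the latter from Willems [9]. Our converse adapts his conditioning on past inputs.

*Proof.* *Upper bound in (8).* For any protocol and any $j$,
$$F=H(\mathbf Y)\le\sum_{i<j}H(Z_i\mid Z_{i-1})+H(\mathbf Y_j\mid Z_{j-1})+\sum_{i>j}H(\mathbf Y_i).\tag{9}$$
Given $Z_{i-1}$, the two indicators in a test of stage $i$ are independent. Write their means as $(1+x_1)/2$ and $(1+x_2)/2$. Put $\omega=x_1x_2$ and $\omega^+=\max(\omega,0)$. Their joint entropy is
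$$\tfrac12\big(a(x_1^2)+a(x_2^2)\big)\le a\big(\tfrac12(x_1^2+x_2^2)\big)\le a(\omega^+).$$

Their sum equals $1$ with probability $(1-\omega)/2$, and has entropy at most $b(\omega^+)$. Indeed, if $\omega\ge0$, the probabilities of $0$ and $2$ differ by $|x_1+x_2|/2\ge\sqrt\omega$, so the entropy is largest when $x_1=x_2$. If $\omega<0$, the entropy is at most $c(\omega)\le c(0)=b(0)$.

Let $\rho_i$ be the smaller of $1/3$ and the average of $\mathbb E\,\omega^+$ over stage $i$. Concavity and monotonicity give $H(Z_i\mid Z_{i-1})\le n_ia(\rho_i)$ and $H(\mathbf Y_i\mid Z_{i-1})\le n_ib(\rho_i)$. An outcome has unconditional entropy at most $c(\mathbb E\,\omega)$, so also $H(\mathbf Y_i)\le n_ic(\rho_i)$. Substitute these bounds into (9).

*Lower bound in (8).* Let stage $j$ have $\alpha_jn+O(1)$ tests. A label is a string of independent bits $E_t$, with parameter $(1-\sqrt{\rho_j})/2$ in stage $j$. It enters test $t$ when $U_t\oplus E_t=1$.

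The string of $U_t$ for stage $j$ is obtained by applying a function $\Gamma_j$ to the unordered pair of the defectives' earlier indicator strings. This is a valid pooling rule, because either string and the outcomes determine the other. Choose the functions $\Gamma=(\Gamma_j)$ independently and uniformly at random.

Consider one run, and a second run with the same $\Gamma$ and fresh labels. Let $j\le r$ be largest such that their unordered histories agree before stage $j$. The two runs use the same $U$ up to and including stage $j$. Afterwards the second run uses fresh uniform strings.

Given the first run, the probability of this value of $j$ together with equal outcomes is thus at most $2\Pi_j$, where
$$\Pi_j=\prod_{i<j}P(\mathbf X_i\mid\mathbf U_i)\cdot P(\mathbf Y_j\mid\mathbf U_j)\cdot\prod_{i>j}P(\mathbf Y_i).$$
Here $\mathbf X_i$ denotes both indicator strings of the first run in stage $i$. The probabilities are products of the single-test laws defining $a$, $b$ and $c$. By Jensen's inequality,
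$$H(\mathbf Y\mid\Gamma)\ge\mathbb E\min_j(-\log\Pi_j)-\log 2r .$$
By the law of large numbers, $-n^{-1}\log\Pi_j$ converges in mean to the $j$th expression in (8). Fix a $\Gamma$ that is at least as good as the average, and apply Lemma 1.

*An identity for the gap.* Put $q=a-b$ and $v=c-b\ge0$, and write $q_j,v_j$ for their values at $\rho_j$. Both functions equal $q_*=(1-\rho_*)/2$ at $\rho_*$. Given a schedule $(\alpha_j,\rho_j)$, define
$$s_j=s_{j-1}+\alpha_j(q_j-v_j),$$
where $s_0$ is least such that $s_{j-1}\ge\alpha_jv_j$ for every $j$. Then also $s_j\ge\alpha_jq_j$.

The minimum in (8) equals $\sum_j\alpha_jc(\rho_j)-s_0$. Since $c=c(\rho_*)-\Lambda-\lambda(q-v)$, it falls short of $c(\rho_*)$ by
$$\Delta=\sum_j\alpha_j\Lambda(\rho_j)+(1-\lambda)s_0+\lambda s_r\ \ge0.\tag{10}$$
By Taylor's theorem, as $\rho\to\rho_*$,
$$\Lambda=(4\kappa q_*+o(1))(\sqrt q-\sqrt v)^2.\tag{11}$$

*A good schedule.* Let $r_0=\lceil r^{1/4}\rceil$ and
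$$w_j=w\sin\frac{\pi(j+r_0)}{r+2r_0},\qquad0\le j\le r.$$
The ratios $w_j/w_{j-1}$ tend to $1$ uniformly. So we can choose $\rho_j\to\rho_*$ uniformly with $q_j/v_j=w_j^2/w_{j-1}^2$. Set $\alpha_j=w_{j-1}^2/v_j$, and choose $w$ so that these sum to $1$.

Then $w^2\sim2q_*/r$ and $s_j=w_j^2$, and $s_0=s_r=O(r^{-5/2})$. By (10) and (11),
$$\Delta\sim4\kappa q_*\sum_j(w_j-w_{j-1})^2\sim\frac{4\pi^2\kappa q_*^2}{r^2}=\frac{\gamma_0}{r^2}.$$
In particular $C_{\rm A}=c(\rho_*)$.

*No schedule is better.* An optimal schedule has $\Delta=O(r^{-2})$. Fix $\eta>0$, and call stage $j$ *far* if $|\rho_j-\rho_*|>\eta$. By (10), the numbers $s_0$ and $s_r$ are $O(r^{-2})$, as is the total fraction of tests in far stages.

Put $w_j=(s_j+r^{-3/2})^{1/2}$. The far stages contribute $O(r^{-5/2})$ to $\sum_j(w_j-w_{j-1})^2$. For every stage, the lower bounds on $s_{j-1}$ and $s_j$ give
$$(w_j-w_{j-1})^2\le\alpha_j(\sqrt{q_j}-\sqrt{v_j})^2.$$
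Hence, for large $r$,
$$\Delta\ge(4\kappa q_*-\eta')\sum_j(w_j-w_{j-1})^2-o(r^{-2}),\qquad\sum_jw_j^2\ge q_*-\eta',$$
where $\eta'\to0$ as $\eta\to0$.

Subtract from $(w_j)$ the linear interpolation of its endpoints. This moves the vector by $O(r^{-1/4})$ in Euclidean norm, and does not increase the sum of squared differences. The discrete Wirtinger inequality [16] says that if $z_0=z_r=0$, then
$$\sum_j(z_j-z_{j-1})^2\ge4\sin^2\Big(\frac\pi{2r}\Big)\sum_jz_j^2.$$
Applying it, and then letting $\eta\to0$, gives $\liminf r^2\Delta\ge\gamma_0$.

*Equal stages.* The proofs of Lemma 1 and (8) preserve stage fractions, so we may fix $\alpha_j=1/r$. Taking every $\rho_j=\rho_*$ gives $\Delta=q_*/r$. Conversely, (10) gives $r\Delta\ge\min_\rho\{\Lambda(\rho)+(1-\lambda)v(\rho)\}>0$. ∎

## V. Conclusion

For sharp models with a fixed number of defectives, the value of extra stages is decided by comparing $C_{\rm ind}$ with $C^*$. If they agree, two stages are enough. If they differ, every stage helps, and $\log N$ is the batch size at which a loss of capacity appears. For two defectives and counting tests, stage sizes that follow a $\sin^2$ profile reduce the loss from order $1/r$ to the optimal order $1/r^2$.

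We have not proved the dichotomy for arbitrary noise. Our argument needs outcomes that are impossible, or nearly so, at some counts. We conjecture that $C_{\rm ind}<C^*$ forces a strict hierarchy in every model where only defects matter. The case where $K$ grows with $N$ is also left open.

## Appendix. An inequality about sparse perturbations

We first show that rare, independent changes to a string cannot remove much of its entropy. It is important that the bound has no logarithmic factor.

**Lemma 5.** *Let $A$ and $A'$ be random strings of length $\ell$ over $m$ symbols, and let $(A,V)$ be a function of $G$. Suppose that the $A'_t$ are independent given $G$, and that $P(A'_t\ne A_t\mid G)\le\tau_t(V)$. Then*
$$H(A'\mid V)-H(A\mid V)\ge\sum_t\big[H(A'_t\mid G)-H(A_t\mid A'_t,V)\big].\tag{12}$$
*Conditioned on any value of $V$, the $t$th summand is at least $-2m\,\tau_t(V)$.*

*Proof.* The left side equals $H(A'\mid A,V)-H(A\mid A',V)$, which gives (12). Fix $t$ and a value of $V$, and let $s$ be the conditional probability that $A'_t\ne A_t$. The first entropy in the summand is at least $s\log(1/\tau_t)$. By Fano's inequality, the second is at most $s\log(em/s)$. Their difference is at least $-s\log(em\tau_t/s)\ge-m\tau_t\log e$. ∎

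*Proof of Lemma 4.* We use a small parameter $\delta>0$. Implied constants depend only on $K$, $W$ and $\nu$. The notation $o(\ell)$ means $\ell$ times a quantity that vanishes along the sequence of protocols, with $\delta$ fixed.

By Fano's inequality, changing an expected $o(\ell)$ outcomes of the last stage changes each entropy below by $o(\ell)$. We may therefore assume that the last stage uses $W$ itself.

Write $Y^-$ for the outcomes of the earlier stages. Write $A_t$ and $k_t$ for the outcomes and counts of the last stage. Put
$$H_j=H(Y^-,A\mid M_1,\dots,M_j),$$
so that $f_j=H_j-H_K$.

*Step 1: two cases.* Complementing all pools exchanges the counts $k$ and $K-k$, and we are free to do this.

If $W$ is not deterministic, sharpness implies that $\operatorname{supp}\nu$ contains an exposed count $k$. We may assume that its neighbour is $k+1$, and we set $d=1$.

If $Y=\phi(k)$, then $\phi$ is not constant on $\operatorname{supp}\nu$, because $J(\nu)>0$. Let $d\ge1$ be least such that $\phi(k+d)\ne\phi(k)$ for some $k\in\operatorname{supp}\nu$. Suppose that the only such $k$ is $K-d$. By minimality, $\phi(K-1)=\phi(k)\ne\phi(K)$, and no count strictly between $k$ and $K$ lies in the support. If $K$ lies in the support, we complement, and obtain $d=1$ with $k=0$.

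So one of the following holds.

- **Case 1.** There are $k\in\operatorname{supp}\nu$ and an outcome $y^*$ with $k+d<K$ and $W(y^*\mid k)=0<W(y^*\mid k+d)$.
- **Case 2.** The model is deterministic, the largest count in $\operatorname{supp}\nu$ is $k=K-d$, and $\phi(k)=\phi(K-1)\ne\phi(K)$.

*Step 2: the modification and its cost.* Append to each label $M_i$ an independent IID $\mathrm{Bern}(\delta)$ string $\xi_i$ of length $\ell$. Add the label to the $t$th pool of the last stage whenever $\xi_{it}=1$. Primes will refer to this new protocol.

Couple the outcomes so that $A'_t=A_t$ if the count is unchanged, while $A'_t$ is drawn afresh otherwise. At a cost of $o(\ell)$, we also set $A'_t=A_t$ whenever $k_t\notin\operatorname{supp}\nu$. Now $A'_t\ne A_t$ requires at least $d$ of the bits $\xi_{1t},\dots,\xi_{Kt}$ to equal $1$. This has probability at most $2^K\varepsilon$, where $\varepsilon=\delta^d$.

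Apply Lemma 5 with $V=Y^-$ and $G=(Y^-,\mathbf M,A)$. It gives the first of the bounds
$$H'_0\ge H_0-O(\varepsilon\ell),\qquad H'_K\le H_K+O(\varepsilon\ell).\tag{13}$$
For the second, note that $H_K=H(Y^-\mid\mathbf M)+\sum_t\mathbb E\,H(W(\cdot\mid k_t))$. The sum is zero in a deterministic model. Otherwise $\varepsilon=\delta$, and each count changes with probability at most $K\delta$.

Thus $F'\ge F-O(\varepsilon\ell)-o(\ell)$. We shall show that, for some $c_0>0$ independent of $\delta$,
$$f'_1\ge\frac{K-1}KF+c_0\,\varepsilon\ell\log\frac1\varepsilon-O(\varepsilon\ell)-o(\ell).\tag{14}$$
Together these give
$$(1-\theta)F'+\theta B'\ge F+\varepsilon\ell\Big(\theta c_0\log\frac1\varepsilon-O(1)\Big)-o(\ell),$$
and the lemma follows on fixing $\delta$ small enough.

*Step 3: proof of (14) in Case 1.* Let $\mu=\varepsilon W(y^*\mid k+d)/2$. Form $\tilde A$ from $A$ by replacing each $A_t$ for which $k_t=k$ by $y^*$, independently with probability $\mu$. Define $\tilde H_j$ using $\tilde A$ in place of $A$.

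Lemma 5 gives $\tilde H_0\ge H_0-O(\varepsilon\ell)$. Since $y^*$ was impossible at count $k$, such a test now has entropy $h(\mu)+(1-\mu)H(W(\cdot\mid k))$ given $(\mathbf M,Y^-)$. Therefore
$$\tilde H_K\ge H_K+\nu(k)\,\ell\mu\log\frac1\mu-O(\varepsilon\ell)-o(\ell).$$

The law of $(Y^-,\tilde A)$ depends symmetrically on the IID labels. So $\tilde H_j$ is concave in $j$, by the argument before (1). In particular $K\tilde H_1\ge(K-1)\tilde H_0+\tilde H_K$, and hence
$$\tilde H_1-H_K\ge\frac{K-1}KF+\frac{\nu(k)}K\,\ell\mu\log\frac1\mu-O(\varepsilon\ell)-o(\ell).\tag{15}$$

It remains to pass from $\tilde A$ to $A'$. Let $G_0=(Y^-,\mathbf M,A,\xi_1)$. When $k_t=k$, at least $K-1-k\ge d$ of the defectives $2,\dots,K$ are outside the original pool. Whatever the value of $\xi_{1t}$, the new count is therefore $k+d$ with conditional probability at least $\varepsilon(1-\delta)^K$. For small $\delta$ this gives $P(A'_t=y^*\mid G_0)\ge\mu$.

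At each such $t$, thin the event $\{A'_t=y^*\}$ independently to an event of conditional probability exactly $\mu$. Use these events to make the replacements defining $\tilde A$. Then $(\mathbf M,Y^-,\tilde A)$ has the required law and is independent of $\xi_1$.

Let $G$ consist of $G_0$ and the indicators of these events. Given $G$, the $A'_t$ are independent, and
$$P(A'_t\ne\tilde A_t\mid G)\le2\,P\Big(\sum_i\xi_{it}\ge d\ \Big|\ \xi_{1t}\Big).$$
The right side has mean $O(\varepsilon)$. Lemma 5, with $V=(Y^-,M_1,\xi_1)$, gives $H'_1\ge\tilde H_1-O(\varepsilon\ell)$. With (13) and (15), this proves (14).

*Step 4: proof of (14) in Case 2.* Apply (12) with $V=(Y^-,M_{<K},\xi_{<K})$ and $G=(V,\mathbf M,A)$. Take $\tau_t=P(\sum_i\xi_{it}\ge d\mid V)$, which has mean $O(\varepsilon)$.

Let $D_t$ be the event that exactly $k$ of the first $K-1$ defectives are in the original pool, and that the other $d-1$ of them have $\xi_{it}=1$. This event is determined by $V$. By Lemma 5, the contributions to (12) from outside the events $D_t$ total at least $-O(\varepsilon\ell)$.

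On $D_t$, the count $k_t$ is $k$ or $k+1$, and $\nu(k+1)=0$. So the terms $H(A_t\mid A'_t,V)$ contribute only $o(\ell)$ on these events.

On $D_t\cap\{k_t=k\}$, the outcome $A'_t$ is $\phi(K)$ if $\xi_{Kt}=1$ and $\phi(k)$ otherwise. It thus has entropy $h(\delta)$ given $G$. By symmetry of the defectives, this event has probability $P(k_t=k)(d/K)\delta^{d-1}$. Hence
$$H'_{K-1}\ge H_{K-1}+\frac{\nu(k)}K\,\varepsilon\ell\log\frac1\varepsilon-O(\varepsilon\ell)-o(\ell).$$

By (1), $f_{K-1}\ge F/K$. By concavity, $(K-1)f'_1\ge(K-2)f'_0+f'_{K-1}$. Combining these with (13) and the last display proves (14), since $(K-2+1/K)/(K-1)=(K-1)/K$. ∎
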